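# Minimax Dynamic Regret and Fit for Online Participant Selection without the Jensen Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—A federated learning server must choose its participants before it sees their cost or their effect on convergence. Jin et al. solve a relaxation of this problem online and round the result. Their bound on the dynamic fit is $O(T^{2/3})$ plus a Jensen gap, and we show that this gap can be linear in $T$. We remove it with an algorithm that works directly on integer decisions, calls an offline solver once per epoch, and needs neither convexity nor Slater's condition. With at most $m$ participants, it has dynamic regret $\tilde O(m\sqrt{TB})$ and dynamic fit $\tilde O(mB+\sqrt{mBW})$ with high probability. Here the comparator may be randomized and feasible only in expectation, $B$ bounds its path length, and $W$ bounds its rounding noise. Against a fixed feasible selection, the regret is $\tilde O(\sqrt T)$ and the violation is polylogarithmic in $T$. We prove that the bounds are optimal up to logarithmic factors (the term in $W$ for $m=\Omega(\log T)$), and that sub-linear fit is impossible in polynomial time unless NP = RP.

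## I. Introduction

In each epoch of federated learning, a server decides which devices train and for how long. Fewer participants use fewer resources, but a poor selection harms convergence. Jin et al. [1] model this tension as an online non-linear integer program with long-term constraints. They apply the saddle-point method of [2] to the fractional relaxation and round its output. Assuming convexity and a Slater margin larger than the per-epoch drift of the constraints, their main result is

$$Reg_T=O\big((\tilde P^*+V_g)T^{1/3}+T^{2/3}\big),\qquad Fit_T=O(T^{2/3})+M\sigma_\beta^\beta. \tag{1}$$

Here $\tilde P^*$ is the path length of the fractional per-epoch optimizers, $V_g$ is the total variation of the constraints, and $M\sigma_\beta^\beta$ is the Jensen gap caused by rounding.

Three difficulties remain. First, the Jensen gap accumulates over epochs and can be $\Omega(T)$ (Proposition 1). Second, per-epoch optimizers can jump in every epoch even when a fixed selection is feasible and nearly optimal. Third, the participant selection model is not jointly convex, and its inputs depend on earlier selections.

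Later work does not resolve these difficulties. For convex problems, Supantha and Sinha [4] obtain regret $O(\sqrt{T(1+P)})$ against feasible sequences of path length $P$, with violation $O(\sqrt{T(1+P^*)})$, where $P^*$ is the path length of the optimizers. Their decisions are fractional. For an enumerated finite decision set and a fixed comparator, Sinha and Vaze [5] obtain regret $\tilde O(\sqrt T+T^\beta)$ with violation $\tilde O(T^{1-\beta})$.

In this paper we sample integer decisions directly, by minimizing a randomly perturbed work function. With the dimension held fixed, our guarantees are as follows.

- Against randomized comparators with path length at most $B$ and rounding noise at most $W$, the regret is $\tilde O(\sqrt{TB})$ and the fit is $\tilde O(B+\sqrt{BW})$. No Jensen term appears (Theorems 1 and 2).
- Against all deterministic feasible sequences with path length $P\le B$, the regret is $\tilde O(\sqrt{T(1+P)})$. The violation, counted without cancellation, is $\tilde O(\min\{B,1+P^*\})$ (Theorem 3).
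- If the margin condition of [1] holds on the decision set, the fit is $O(1)$ and the regret against the per-epoch optimizers is $\tilde O(1+P^*)$ (Corollary 1).

Theorem 4 gives matching lower bounds, including the dependence on the number of participants.

These guarantees have two costs. Path length is measured on integer sequences, and each epoch requires solving an offline integer program. Proposition 1 shows that a sub-linear bound without the Jensen gap can keep neither the fractional path length nor polynomial running time.

Section II sets up the problem and Section III gives the algorithms. Sections IV and V state the upper and lower bounds. Section VI discusses earlier work and Section VII concludes. All proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

**Control decisions.** A decision $x=(\phi,\sigma)$ consists of a selection of at most $m$ out of $N$ devices and $r$ continuous controls. The decision set is a nonempty compact set

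$$\mathcal X\subseteq\{\phi\in\{0,1\}^N:\textstyle\sum_i\phi_i\le m\}\times[0,1]^r$$

that is closed under decreasing continuous coordinates within $[0,1]$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm. The diameter of $\mathcal X$ is at most $D=2m+r\ge1$.

**Inputs.** In epoch $t=1,\dots,T$, with $T\ge2$, the server plays $x_t\in\mathcal X$. It then learns a cost function $f_t$ and constraint functions $g_t=(g_t^1,\dots,g_t^n)$. These may depend on everything that happened before epoch $t$, but not on the server's fresh randomness in epoch $t$.

**Assumption 1.** Each $f_t$ and $g_t^j$ is 1-Lipschitz, $|g_t^j|\le D$, and for each $t$ some $x\in\mathcal X$ satisfies $g_t(x)\preceq0$.

Subtracting a constant from $f_t$ changes neither our decisions nor the regret, so we take $0\le f_t\le D$.

**Federated learning.** The model of [1] has $r=1$ and $n=N+1$. The control $\sigma$ sets the number of iterations and ranges over an interval, which the analysis in [1] takes to be bounded. The cost has the form $\sigma\sum_ic_{t,i}\phi_i$, the local constraints are $\theta_{t,i}\phi_i\sigma-\sigma+1\le0$, and the global constraint is a bounded function of $\phi$. After rescaling, Assumption 1 holds whenever the integer benchmark of [1] is defined. The relaxed problem of [1] is also covered, by treating all $N+1$ coordinates as continuous.

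### B. Problem Formulation

The goal is to solve, online,

$$\min\ \sum_{t=1}^Tf_t(x_t)\qquad\text{s.t.}\quad\sum_{t=1}^Tg_t(x_t)\preceq0,\quad x_t\in\mathcal X.$$

A *comparator* is a random sequence $U=(U_1,\dots,U_T)$ in $\mathcal X$ whose law is chosen in hindsight and satisfies $\mathbb E_Ug_t(U_t)\preceq0$ for every $t$. Its *path length* and *rounding noise* are

$$P(U)=\mathbb E_U\sum_{t=2}^T\|U_t-U_{t-1}\|,\qquad W(U)=\mathbb E_U\sum_{t=1}^Tv_t(U_t),\qquad\text{where } v_t=\max_j[g_t^j]^+.$$

For $B\in[D,DT]$ and $W\in[0,DT]$, let $\mathcal U(B,W)$ be the set of comparators with $P(U)\le B$ and $W(U)\le W$.

Deterministic feasible sequences have $W(U)=0$. One example is a sequence of per-epoch optimizers $x_t^*\in\arg\min\{f_t(x):x\in\mathcal X,\ g_t(x)\preceq0\}$, as returned by the solver. We write $P_t^*$ for its path length up to epoch $t$, and $P^*=P_T^*$.

## III. Online Algorithm Design

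Fix a confidence level $\delta\in(0,1)$. Table I lists the parameters. The notation $\tilde O$ hides factors polylogarithmic in $N,r,n,T$ and $1/\delta$. In particular, $\lambda=\tilde O(D)$.

**TABLE I: Parameters**

| Symbol | Value | Role |
|---|---|---|
| $L$ | $\lceil\log_2T\rceil$ | depth of the grid |
| $H$ | $L+2$ | bound on the number of scales |
| $M$ | $N+1+r2^L$ | number of features |
| $\lambda$ | $2H^2D\ln((n+1)MT/\delta)$ | price of movement |

### A. Randomized Selection Algorithm

Let $Z$ be the finite set of points of $\mathcal X$ whose continuous coordinates are multiples of $2^{-L}$. The feature map $\psi:\mathcal X\to\mathbb R^M$ lists:

- every coordinate of $x$, and the sum $\sum_i\phi_i$;
- for each continuous coordinate $\sigma_k$ and each dyadic interval $J\subseteq[0,1]$ of length $2^{-j}$ with $0\le j<L$, the tent function $\psi_J(\sigma_k)=\operatorname{dist}(\sigma_k,\mathbb R\setminus J)$.

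A *perturbation* is a function $\xi=\langle\theta,\psi(\cdot)\rangle$, where $\theta\in\mathbb R^M$ has density proportional to $\exp(-\|\theta\|/(2HD))$. We also add a dummy constraint $g_t^0\equiv0$.

> **Algorithm 1: Perturbed work function (one run).**
> *Input:* a first epoch $t_0$ and weights $a\in(0,\frac12]$, $\eta\in(0,\frac1{14}]$.
> Set $w_{t_0}\equiv0$ on $Z$ and $Q_{t_0}=0\in\mathbb R^{n+1}$. For $t=t_0,t_0+1,\dots$:
> 1. Draw a fresh perturbation $\xi_t$ and play $x_t=\arg\min_{z\in Z}\{w_t(z)+\xi_t(z)\}$.
> 2. Let $q_t$ be the distribution on $\{0,\dots,n\}$ with $q_t^j\propto\exp(\eta Q_t^j/D)$. Observe $f_t,g_t$ and form
> $$\ell_t=af_t+\eta\sum_jq_t^j\big(g_t^j+14\eta|g_t^j|\big).$$
> 3. Set $Q_{t+1}=Q_t+g_t(x_t)$ and $w_{t+1}(z)=\min_{y\in Z}\{w_t(y)+\ell_t(y)+\lambda\|z-y\|\}$.

The function $w_t$ need not be stored, because $x_t$ is the last point of a solution of

$$\min_{y_{t_0},\dots,y_t\in Z}\ \sum_{s=t_0}^{t-1}\big(\ell_s(y_s)+\lambda\|y_{s+1}-y_s\|\big)+\xi_t(y_t). \tag{2}$$

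This is a penalized offline version of the selection problem, of polynomial size. We assume an exact solver for it. The solver optimizes over sequences, so it is stronger than the single-decision oracle of [9]. For fixed $m$ and $r$, the recursion in Step 3 solves (2) in polynomial time, since $|Z|\le(N+1)^m(2T+1)^r$.

### B. Online Learning Algorithm

We will show that a run can accumulate a large violation only by paying much less than every comparator. The next algorithm spends this saving on a run that gives the cost half as much weight.

> **Algorithm 2: Halving the cost weight.**
> *Input:* budgets $B$ and $W$. Set
> $$A=9\lambda B,\qquad a_0=\tfrac12\min\Big\{1,\sqrt{\tfrac{\lambda B}{DT}}\Big\},\qquad\eta=\tfrac1{14}\min\Big\{1,\sqrt{\tfrac{\lambda B}{W}}\Big\},$$
> with $\eta=\frac1{14}$ if $W=0$.
> 1. For $i=0,\dots,L$, start Algorithm 1 afresh with weights $a_i=2^{-i}a_0$ and $\eta$. The run is *completed* at the end of the first epoch $t$ with $\eta\max_jQ^j_{t+1}>3A$.
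> 2. If run $L$ is completed, *retire* and play arbitrarily from then on.

For deterministic comparators, we adapt to the path length by combining several copies.

> **Algorithm 3: Adapting to the path length.**
> *Input:* a budget $B$. For $k=0,\dots,L$, set $B_k=\min\{2^kD,B\}$ and $\tau_k=\min\{\lambda B,\sqrt{\lambda DTB_k}\}$.
> 1. Copy $k$ proposes $x_t^k=x_{t-1}^*$ as long as $P^*_{t-1}\le\tau_k$, where $x_0^*$ is arbitrary and $P_0^*=0$.
> 2. After that, copy $k$ follows Algorithm 2 with budgets $(B_k,0)$ and the single constraint $v_t$, evaluated at its own proposals. It is dropped if it retires.
> 3. Play the proposal of a remaining copy $k$, drawn with probability proportional to $\exp\big(-\sum_{s<t}f_s(x_s^k)/(D\sqrt T)\big)$. If no copy remains, play arbitrarily.

## IV. Performance Analysis

### A. Performance Metrics

**Dynamic regret.** For an interval $I$ of epochs, let

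$$Reg_I(U)=\sum_{t\in I}\big(f_t(x_t)-\mathbb E_Uf_t(U_t)\big).$$

**Dynamic fit.** The fit and its cancellation-free version are

$$Fit_I=\max_j\Big[\sum_{t\in I}g_t^j(x_t)\Big]^+\ \le\ Vio_I=\sum_{t\in I}v_t(x_t).$$

The subscript $T$ means $I=[1,T]$. All three metrics concern the decisions actually played. The regret in [1] is $\mathbb E\,Reg_T(x^*)$, and the fit in [1] is at most $\sqrt n\,\mathbb E\,Fit_T$ by convexity of the norm. Since our metrics never exceed $DT$, taking $\delta=1/T$ converts the bounds below into bounds on those expectations.

### B. Regret and Fit Analysis

**Roadmap.** Lemma 1 shows that every distance function is a short combination of features. Lemma 2 deduces that the sampled decision is stable. Lemma 3 couples regret and fit within a run, and the theorems follow from it.

**Lemma 1.** *For all $x,y\in\mathcal X$, $\|\psi(x)-\psi(y)\|\le H\|x-y\|$. For every $z\in Z$ there is $c_z\in\mathbb R^M$ with $\|c_z\|\le HD$ such that*

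$$\langle c_z,\psi(y)-\psi(z)\rangle=\|y-z\|\quad\text{for all }y\in Z.$$

*Proof.* See Appendix A. □

For $w:Z\to\mathbb R$, let $\Phi(w)=\mathbb E_\xi\min_Z(w+\xi)$ and let $p_w$ be the law of the minimizer. The minimizer is almost surely unique, because $\psi$ is injective and $\theta$ has a density. Put $\Delta_t=\Phi(w_t+\ell_t)-\Phi(w_t)$.

**Lemma 2.** *(i) If $\ell$ is $\beta$-Lipschitz with $\beta\le1$, then $|p_{w+\ell}(z)-p_w(z)|\le\beta p_w(z)$ for all $w$ and $z$.*

*(ii) For every initial segment $I$ of a run and every sequence $u$ in $\mathcal X$,*

$$\sum_{t\in I}\Delta_t\le\sum_{t\in I}\ell_t(u_t)+\lambda(P(u)+5D)+D.$$

*Proof.* See Appendix B. □

**Lemma 3.** *Consider non-overlapping runs of Algorithm 1 whose starting times and weights are determined by the past. With probability at least $1-\delta$, every initial segment $I$ of every run and every comparator $U$ satisfy*

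$$a\,Reg_I(U)+\eta\,Fit_I\le\lambda(P(U)+6D)+4a^2DT+28\eta^2W(U). \tag{3}$$

*Proof.* See Appendix C. □

The next two theorems concern Algorithm 2 under Assumption 1. Both hold on the event of Lemma 3.

**Theorem 1 (fit).** *If $\mathcal U(B,W)$ is nonempty, then Algorithm 2 does not retire, and*

$$Fit_T\le379H\max\{\lambda B,\sqrt{\lambda BW}\}=\tilde O\big(DB+\sqrt{DBW}\big).$$

**Theorem 2 (regret).** *For every $U\in\mathcal U(B,W)$,*

$$Reg_T(U)\le18\sqrt{\lambda DTB}=\tilde O\big(D\sqrt{TB}\big).$$

*Proofs.* See Appendix D. □

**Theorem 3 (deterministic comparators).** *Under Assumption 1, the following holds for Algorithm 3 with probability at least $1-H\delta$. If some deterministic feasible sequence has path length at most $B$, then:*

*(a) $Vio_T=\tilde O(\min\{DB,\ D+P^*\})$;*

*(b) $Reg_T(u)=\tilde O\big(D\sqrt{T(D+P(u))}\big)$ for every such sequence $u$;*

*(c) $Reg_T(x^*)=\tilde O(D+P^*)$ if $P^*\le B$.*

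*Proof.* See Appendix E. □

With $B=D$, Theorem 3 gives regret $\tilde O(D^{3/2}\sqrt T)$ against a fixed feasible decision and violation $\tilde O(D^2)$, even if $P^*$ and $V_g$ are linear in $T$. With $B=DT$, it covers every feasible sequence and needs no knowledge of any path length.

Our last upper bound uses the margin condition of [1], imposed on $\mathcal X$.

**Assumption 2.** There are $\varepsilon>\bar V\ge0$ such that, for every $t$, some $\hat x_t\in\mathcal X$ has $g_t(\hat x_t)\preceq-\varepsilon\mathbf 1$, and $g_{t+1}\preceq g_t+\bar V\mathbf 1$ on $\mathcal X$. Put $\gamma=\varepsilon-\bar V$.

**Corollary 1.** *Under Assumptions 1 and 2, Algorithm 3 can be modified so that $Fit_T\le D$ always holds. The regret bounds of Theorem 3 increase by $\tilde O(\frac D\gamma\min\{DB,D+P^*\})$. In particular, for fixed $D$ and $\gamma$ and with $B=DT$,*

$$Reg_T(x^*)=\tilde O(1+P^*),\qquad Fit_T=O(1).$$

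*Proof.* See Appendix F. □

On the relaxed domain $P^*$ is the fractional path length, so for Lipschitz constraints this also improves the fractional bounds behind (1).

## V. Evaluation of the Bounds

We evaluate the guarantees against lower bounds and report no experiments. The first result explains why we change the path length and use a solver.

**Proposition 1.** *The following hold with a single time-invariant convex constraint that satisfies Assumption 2.*

*(a) For every algorithm there is an instance with linear costs and $\tilde P^*=V_g=0$ on which*

$$\mathbb E\,Reg_T(x^*)+\tfrac3{10}\,\mathbb E\sum_tg_t(x_t)\ge T/5.$$

*Hence the Jensen term in (1) can be $\Omega(T)$.*

*(b) Unless NP = RP, there is no $c>0$ and polynomial-time algorithm that guarantees $\mathbb E\sum_tg_t(x_t)\le\operatorname{poly}(s)\,T^{1-c}$, where $s$ is the size of the constraint's description. This holds even with zero costs.*

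*Proof.* See Appendix G. □

**Theorem 4.** *Let $\mathcal X=\{\phi\in\{0,1\}^N:\sum_i\phi_i\le m\}$ with $1\le m\le N$, and let $B\in[D,DT]$. There is an absolute constant $c>0$ such that, for every randomized algorithm, each of the following holds on some fixed input sequence satisfying Assumption 1 with $n=1$.*

*(a) $\mathcal U(B,0)\ne\emptyset$ and $\mathbb E\sum_tg_t(x_t)\ge c\,m\min\{T,B\}$.*

*(b) $\mathcal U(B,W)\ne\emptyset$ and $\mathbb E\sum_tg_t(x_t)\ge c\sqrt{mBW/\log_2(2T)}$, provided that $m\ge16\log_2(2T)$ and $mB\le W\le mT$.*

*(c) Some $u\in\mathcal U(B,0)$ has $\mathbb E\,Reg_T(u)\ge c\,m\sqrt{T\min\{T,B\}}$.*

*All the functions involved extend to convex 1-Lipschitz functions on $[0,1]^N$.*

*Proof.* See Appendix H. □

Here $D=2m$. Theorems 1 and 2, capped at the trivial bound $DT$, are therefore optimal up to logarithmic factors in $m$, $T$ and $B$. They are also optimal in $W$ when $m\ge16\log_2(2T)$. Optimality refers to the class defined by Assumption 1; special cost functions may allow a smaller power of $m$.

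## VI. Related Work

We group earlier work under three headings.

**Convex problems with long-term constraints.** Chen et al. [2] proved the fractional bounds on which (1) rests. Sinha and Vaze [3] obtained static regret $O(\sqrt T)$ and violation $\tilde O(\sqrt T)$ without Slater's condition. Supantha and Sinha [4] gave the dynamic bounds closest to ours. At static regret $O(\sqrt T)$, Balasundaram et al. [6] reduced the violation to $O(T^{1/3})$ in the plane, and Sarkar and Chakrabartty [7] obtained $O(\sqrt T)$ with polynomial dependence on the dimension.

These methods play points of a convex set, and rounding those points introduces an error in every epoch, as in [1], [8]. In fixed dimension, Theorem 3 improves their violation rates without convexity. The convex methods remain cheaper, and the bounds of [3], [4] are dimension-free.

**Discrete and non-convex problems.** The closest result for discrete decisions is the trade-off of [5]. Suggala and Netrapalli [9] obtained static regret $O(\sqrt T)$ for unconstrained non-convex costs using an offline oracle. Xu and Zhang [10] obtained dynamic regret $O(T^{2/3}(1+V_T)^{1/3})$, where $V_T$ is the variation of the costs. Pan et al. [11] bounded a static Lagrangian regret by $O(T^{8/9})$ under non-convex constraints. Castiglioni et al. [12] secured a fraction of the optimum under adversarial constraints with a strictly feasible strategy.

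None of these gives path-length bounds on both regret and fit. The benchmarks in [11], [12] need only be feasible on average over time, so they are not comparable with ours.

**Techniques.** Random perturbation of an offline problem follows Kalai and Vempala [13]. Multiplicative stability under Laplace noise is due to Neel et al. [14] and Wang et al. [15], and Lemma 1 verifies a form of the approximability condition of [15]. Sellke [16] averages minimizers of linearly perturbed work functions to chase convex bodies; Lemma 2(ii) adapts his argument. The tents are the classical Faber–Schauder system. The term $14\eta|g|$ is a second-order correction in the style of [17]. The halving rule is a restarted form of the exponential penalty of [3]. Algorithm 3 combines a grid of path-length guesses [18] with replaying the last optimizer [19]. The lower bounds use the halving adversary [20], its repeated version [21], and Hadamard matrices as in [22].

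Replaying alone already gives $O(D+P^*)$ for both metrics. Our main contribution is the fit bound in terms of $B$ and $W$ for integer decisions, attained together with optimal regret and however large $P^*$ is.

## VII. Conclusion

Sampling from a perturbed work function removes the Jensen gap from online participant selection. With a bounded number of continuous controls, the regret is $\tilde O(m\sqrt{TB})$ and the fit is $\tilde O(mB+\sqrt{mBW})$. Both are optimal up to logarithmic factors in the ranges of Theorem 4. The method needs an exact offline solver and full feedback after each epoch. We leave open the exact logarithmic factors and the case where only selected devices report back.

## Appendix

### A. Proof of Lemma 1

The features of $\phi$ change by at most $2\|\phi-\phi'\|$ in total. The tents of one level have slopes $\pm1$ on intervals with disjoint interiors, so together they change by at most $|\sigma_k-\sigma_k'|$. Summing over the $L$ levels and the coordinate itself proves the first claim.

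For the second claim, let $z=(\phi',\sigma')$. It suffices to write $\|\cdot-z\|$ as a constant plus a combination of features whose coefficients have $\ell_1$ norm at most $HD$. For binary vectors,

$$\|\phi-\phi'\|=\textstyle\sum_i\phi_i-2\langle\phi',\phi\rangle+\sum_i\phi_i',$$

which uses coefficients of norm at most $2m+1$.

For a continuous coordinate, let $h(s)=|s-\sigma'_k|$, and let $h_j$ be its piecewise linear interpolant at the multiples of $2^{-j}$. Then $h_L=h$, and $h_0$ is affine with slope in $[-1,1]$. At most one interval $J=[\alpha,\alpha']$ of level $j$ contains $\sigma_k'$ in its interior. If there is none, $h_{j+1}=h_j$. Otherwise,

$$h_{j+1}-h_j=\frac{2h(\frac{\alpha+\alpha'}2)-h(\alpha)-h(\alpha')}{\alpha'-\alpha}\,\psi_J,$$

and the coefficient lies in $[-1,1]$. The total norm is thus at most $2m+1+r(L+1)\le HD$. □

### B. Proof of Lemma 2

(i) Suppose that $z$ minimizes $w+\langle\theta,\psi\rangle$. For all $y$ we have $\ell(y)-\ell(z)+\beta\|y-z\|\ge0$. By Lemma 1, $z$ therefore also minimizes $w+\ell+\langle\theta+\beta c_z,\psi\rangle$.

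Translating $\theta$ by $\beta c_z$ multiplies its density by at least $e^{-\beta/2}$, so $p_{w+\ell}(z)\ge e^{-\beta/2}p_w(z)$. Applying this to $w+\ell$ and $-\ell$ gives $p_{w+\ell}(z)\le e^{\beta/2}p_w(z)$. The claim follows from $|e^{\pm\beta/2}-1|\le\beta$.

(ii) By Lemma 1, $\xi$ is $\Lambda$-Lipschitz with $\Lambda=H\|\theta\|_\infty$. Each $H|\theta_i|$ is exponential with mean $\mu=2H^2D\le\lambda$. Hence

$$\mathbb E[\Lambda-\lambda]^+\le M\mu e^{-\lambda/\mu}\le\lambda/T.$$

Since $\lambda\|z-y\|+\xi(z)\ge\xi(y)-D[\Lambda-\lambda]^+$, Step 3 of Algorithm 1 gives

$$\Phi(w_{t+1})\ge\Phi(w_t+\ell_t)-\lambda D/T.$$

Because $\mathbb E\,\xi(z)=0$ for each $z$, we also have $\Phi(w)\le\min w$ and $\Phi(0)\ge-D\,\mathbb E\Lambda\ge-2\lambda D$. Summing over $I=[t_0,t_1]$ gives, for every sequence $z$ in $Z$,

$$\sum_{t\in I}\Delta_t\le\min w_{t_1+1}+3\lambda D\le\sum_{t\in I}\ell_t(z_t)+\lambda P(z)+3\lambda D.$$

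Let $z_t\in Z$ be $u_t$ with its continuous coordinates rounded down to the grid. Then $\|z_t-u_t\|\le D/T$, so $P(z)\le P(u)+2D$. Each $\ell_t$ has Lipschitz constant at most $a+2\eta\le1$, so replacing $z_t$ by $u_t$ in the losses costs at most $D$ in total. □

### C. Proof of Lemma 3

Put $\bar g_t=\sum_jq_t^jg_t^j$ and $\hat g_t=\sum_jq_t^j|g_t^j|$. Both are 1-Lipschitz, and $|\bar g_t|\le\hat g_t\le D$. Write $\ell_t=af_t+e_t$, where $e_t=\eta\bar g_t+14\eta^2\hat g_t$. The function $e_t$ is $2\eta$-Lipschitz and satisfies $|e_t|\le2\eta\hat g_t$. Let $p_t=p_{w_t}$.

*Step 1: the potential.* Evaluating both minima at the minimizer of $w+\ell+\xi$ shows that

$$\Phi(w+\ell)-\Phi(w)\ge\langle p_{w+\ell},\ell\rangle$$

for all $w$ and $\ell$. We apply this first to $af_t$ and then to $e_t$:

$$\begin{aligned}
\Delta_t&\ge a\langle p_{w_t+af_t},f_t\rangle+\langle p_{w_t+\ell_t},e_t\rangle\\
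&\overset{(4a)}{\ge}a\langle p_t,f_t\rangle-a^2D+\langle p_t,e_t\rangle-2\eta(a+2\eta)\langle p_t,\hat g_t\rangle\\
&\overset{(4b)}{\ge}\langle p_t,\ af_t+\eta\bar g_t+9\eta^2\hat g_t\rangle-2a^2D.
\end{aligned}\tag{4}$$

Here (4a) uses Lemma 2(i) twice, and (4b) uses $2a\eta\hat g_t\le a^2D+\eta^2\hat g_t$.

*Step 2: concentration.* Let

$$X_t=af_t(x_t)+\eta\bar g_t(x_t)+\eta^2\hat g_t(x_t).$$

Then $|X_t|\le aD+2\eta\hat g_t(x_t)\le D$, and hence $X_t^2/D\le2a^2D+8\eta^2\hat g_t(x_t)$.

Let $\mathbb E_t$ condition on the past and on $f_t,g_t$. Under this conditioning $\Delta_t$ is fixed and $x_t$ has law $p_t$. By (4) and the inequality $e^y\le1+y+y^2$ for $|y|\le1$,

$$D\ln\mathbb E_te^{X_t/D}\le\mathbb E_tX_t+\mathbb E_tX_t^2/D\le\Delta_t+4a^2D.$$

Set $Y_t=X_t-\Delta_t-4a^2D$ during runs, using the weights of the current run, and set $Y_t=0$ otherwise. Then $\mathbb E_te^{Y_t/D}\le1$. Apply Markov's inequality to each of the at most $T^2$ intervals. With probability at least $1-\delta$, every interval has $\sum_{t\in I}Y_t\le D\ln(T^2/\delta)$. On this event, every initial segment of a run satisfies

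$$\sum_{t\in I}X_t\le\sum_{t\in I}\Delta_t+4a^2DT+D\ln(T^2/\delta). \tag{5}$$

*Step 3: the constraint weights.* Let $\Psi_t=D\ln\sum_{j=0}^n\exp(\eta Q_t^j/D)$. The same bound on $e^y$, together with $(g_t^j)^2\le D|g_t^j|$, gives

$$\Psi_{t+1}-\Psi_t\le\eta\bar g_t(x_t)+\eta^2\hat g_t(x_t).$$

Initially $\Psi=D\ln(n+1)$. At the end of $I$ we have $\Psi\ge\eta\max_jQ^j=\eta\,Fit_I$, where the equality uses the dummy coordinate. Therefore

$$a\sum_{t\in I}f_t(x_t)+\eta\,Fit_I\le\sum_{t\in I}X_t+D\ln(n+1). \tag{6}$$

*Step 4: the comparator.* For real $y$, we have $y+14\eta|y|=(1-14\eta)y+28\eta[y]^+$. Since $14\eta\le1$ and $\mathbb E_Ug_t(U_t)\preceq0$,

$$\mathbb E_U\ell_t(U_t)\le a\,\mathbb E_Uf_t(U_t)+28\eta^2\,\mathbb E_Uv_t(U_t). \tag{7}$$

Lemma 2(ii) holds for every sequence, so we may average it over $U$. Combining the result with (5)–(7) gives

$$a\,Reg_I(U)+\eta\,Fit_I\le\lambda(P(U)+5D)+D\Big(1+\ln\frac{(n+1)T^2}\delta\Big)+4a^2DT+28\eta^2W(U).$$

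The second term on the right is at most $\lambda D$, which proves (3). □

### D. Proofs of Theorems 1 and 2

Fix $U\in\mathcal U(B,W)$. The parameters satisfy $4a_i^2DT\le\lambda B$, $28\eta^2W\le\lambda B$ and $D\le B$. So if $I_i$ is the interval of run $i$, inequality (3) gives

$$a_i\,Reg_{I_i}(U)+\eta\,Fit_{I_i}\le A.$$

Every run thus has regret at most $A/a_i$. A completed run has $\eta\,Fit_{I_i}>3A$, so its regret is at most $-2A/a_i=-A/a_{i+1}$.

*Fit.* Regret on an interval is at least $-DT$. A completed run therefore satisfies $2^{i+1}A/a_0\le DT$. Since $A/a_0\ge D$, this forces $2^{i+1}\le T$, so $i<L$ and the algorithm does not retire.

Before the last epoch of a run, its fit is at most $3A/\eta$, and the last epoch adds at most $D$. The fit is subadditive over intervals, so

$$Fit_T\le H(3A/\eta+D)\le379H\max\{\lambda B,\sqrt{\lambda BW}\}. \tag{8}$$

*Regret.* Let $i'$ be the last run. If $i'\ge1$, the bound $-A/a_{i'}$ for run $i'-1$ cancels the bound $A/a_{i'}$ for run $i'$, and all earlier runs have negative regret. If $i'=0$, the regret is at most $A/a_0$.

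When $\lambda B\le DT$, we have $A/a_0=18\sqrt{\lambda DTB}$. Otherwise the trivial bound $DT\le\sqrt{\lambda DTB}$ suffices. □

Two facts from this proof are used below. The argument applies unchanged when Algorithm 2 starts at a later epoch determined by the past. Also, (8) holds up to the time of retirement on every outcome, whether or not a comparator exists.

### E. Proof of Theorem 3

We work on the events of Lemma 3 for the $L+1$ copies and on one further event defined below. Together they have probability at least $1-H\delta$.

*Replaying.* When a copy proposes $x_{t-1}^*$, both its violation and its excess cost over any feasible decision are at most $\|x_t^*-x_{t-1}^*\|$. Over the replay period of copy $k$, these terms sum to at most $2D+\min\{\tau_k,P^*\}$.

*Combining the copies.* Let $\Omega_t$ be the total weight of the remaining copies, and let $\bar f_t$ be the weighted mean cost of their proposals. Dropping a copy only lowers the total weight, so Hoeffding's lemma gives

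$$\ln\frac{\Omega_{t+1}}{\Omega_t}\le-\frac{\bar f_t}{D\sqrt T}+\frac1{8T}.$$

Sum over $t$ and apply the Azuma–Hoeffding inequality to $f_t(x_t)-\bar f_t$. With probability at least $1-\delta$, every copy $k$ that is never dropped satisfies

$$\sum_tf_t(x_t)\le\sum_tf_t(x_t^k)+D\sqrt T\big(\ln H+1+\sqrt{\ln(1/\delta)}\big). \tag{9}$$

*Part (b).* Take the least $k$ with $B_k\ge P(u)$. Then $B_k\le2(D+P(u))$. By Theorems 1 and 2, copy $k$ is never dropped, and its regret is at most $2D+\tau_k+18\sqrt{\lambda DTB_k}$. Adding (9) proves (b).

*Part (a).* Suppose that copy $k$ stops replaying, so that $\tau_k<P^*\le DT$. Since $\tau_k\ge\min\{\lambda B_k,DT\}$, it follows that

$$\lambda B_k\le\tau_k\le\min\{\lambda B,P^*\}.$$

By (8) with $W=0$, its later violation is at most $379H\min\{\lambda B,P^*\}$ for as long as it remains. By the proof of (b), some copy always remains, so the played decision is always one of the proposals. Since $v_t\ge0$, we may sum over all copies:

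$$Vio_T\le H\big(2D+380H\min\{\lambda B,P^*\}\big).$$

*Part (c).* Let $P^*\le B$. If $P^*\le D\sqrt T$, then $P^*\le\tau_k$ for every $k$. All copies then replay throughout, and the regret is at most $2D+P^*$. If $P^*>D\sqrt T$, copy $L$ still replays throughout because $\tau_L\ge B$, and the last term of (9) is $\tilde O(P^*)$. □

### F. Proof of Corollary 1

Simulate Algorithm 3 in every epoch. Let $y_t$ be its decision and $V=\sum_tv_t(y_t)$. Keep a counter, starting from $S_0=0$.

- If $S_{t-1}\le0$, play $y_t$ and set $S_t=S_{t-1}+v_t(y_t)$.
- Otherwise call the epoch *safe*. Play a minimizer of $\max_{1\le j\le n}g_{t-1}^j$ and set $S_t=S_{t-1}+\max_{1\le j\le n}g_t^j(x_t)$.

By Assumption 2, the increment in a safe epoch lies in $[-D,-\gamma]$. Induction gives $-D\le S_t\le D$. Every constraint has cumulative value at most $S_T$, so $Fit_T\le D$.

The increments in the other epochs sum to at most $V$. There are thus at most $(V+D)/\gamma$ safe epochs, and each adds at most $D$ to the regret. Theorem 3(a) bounds $V$. □

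### G. Proof of Proposition 1

We omit the rescaling required by Assumption 1. It is by a constant in (a) and by a polynomial factor in (b).

(a) Take $N=4$, $m=1$ and $r=0$, and write $\zeta=\phi_3+\phi_4$. Let

$$g(\phi)=\tfrac52\big[(1-2\phi_1-\zeta)^2+(1-2\phi_2-\zeta)^2\big]-1,\qquad f_t(\phi)=c_t\phi_3+(3-c_t)\phi_4,$$

where the $c_t$ are independent and uniform on $\{1,2\}$.

The point $(\frac12,\frac12,0,0)$ is feasible for the relaxation and has cost zero, so $\tilde P^*=0$. On integer decisions $g=4-5\zeta$. Thus Assumption 2 holds with $\varepsilon=1$, and the integer optimum costs 1 in every epoch.

Let $S=\mathbb E\sum_t\zeta_t$. The expected regret is $\frac32S-T$, and the expected constraint sum is $4T-5S$. The combination in the statement equals $T/5$, so some realization of the costs attains at least this value.

(b) Let $E$ be the element–set incidence matrix of an instance of Exact Cover, which is NP-complete. Take $m=N$ and $g(\phi)=\|E\phi-\mathbf 1\|_2^2-\frac12$. Exact covers have value $-\frac12$, and all other binary vectors have value at least $\frac12$.

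Suppose that a cover exists and that the algorithm plays one at some epoch with probability $p$. Then $\mathbb E\sum_tg(x_t)\ge(\frac12-p)T$. For a polynomially large $T$, the assumed guarantee forces $p\ge\frac14$. Checking the played decisions then decides Exact Cover with one-sided error. □

### H. Proof of Theorem 4

*Convexity.* A 1-Lipschitz function $h$ on $\mathcal X$ extends to $[0,1]^N$ as $\max_{z\in\mathcal X}\{h(z)-\|x-z\|\}$. For binary $z$, the function $\|x-z\|$ is affine on $[0,1]^N$. The extension is therefore convex and 1-Lipschitz.

*A code.* A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. Greedy packing on the first $m$ coordinates gives a set $\mathcal C\subseteq\mathcal X$ of $2^d$ codewords at pairwise distance at least $m/4$, where $d=\max\{1,\lfloor m/8\rfloor\}\in[m/16,m]$. Label the codewords by $\{0,1\}^d$.

Each construction below draws nonempty random sets $\mathcal C_t\subseteq\mathcal C$, independently of the algorithm. Given the past, every codeword lies in $\mathcal C_t$ with probability at most $\frac12$. Put

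$$\chi_t(x)=\min\{m/8,\operatorname{dist}(x,\mathcal C_t)\}.$$

Any decision is at distance less than $m/8$ from at most one codeword. Hence

$$\mathbb E\,\chi_t(x_t)\ge m/16. \tag{10}$$

We use at most $K=\lfloor B/m\rfloor\ge B/(2m)$ blocks of epochs, so that $Kd\ge B/32$. The comparator plays one codeword throughout each block, so its path length is at most $B$. All functions not specified are zero. A bound on average over the construction implies the same bound for some fixed realization.

*Part (a).* Each block has $d$ epochs and a fresh uniformly random hidden codeword. In the $j$th epoch of the block, $\mathcal C_t$ consists of the codewords whose labels agree with the hidden label in the first $j$ bits. Let $g_t=\chi_t$. The hidden codewords form a feasible sequence, and (10) applies in $\min\{T,Kd\}$ epochs.

*Part (c).* Take $\nu=\min\{T,Kd\}$ segments of length $\kappa=\lfloor T/\nu\rfloor$, with at most $d$ segments per block. In each epoch of the $j$th segment of a block, toss a fair coin and let $\mathcal C_t$ be the codewords whose $j$th label bit equals the coin. Let $f_t=\chi_t$.

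The comparator's label takes the majority bit in each segment. Its cost in a segment is $\frac m{16}(\kappa-|R|)$, where $R$ is a sum of $\kappa$ independent signs. Khintchine's inequality gives $\mathbb E|R|\ge\sqrt{\kappa/3}$. By (10) and $\nu\kappa\ge T/2$, the expected regret is at least

$$\frac m{16}\,\nu\sqrt{\kappa/3}\ge\frac m{16}\sqrt{\nu T/6}.$$

*Part (b).* Let $b=\lfloor\log_2(2T)\rfloor$, so that $2\le b\le d$. Split the label into $\lfloor d/b\rfloor$ fields of $b$ bits, and give each block one segment per field. The number of segments $\nu=K\lfloor d/b\rfloor$ satisfies

$$B/(64b)\le\nu\le B/2\le\lfloor W/m\rfloor.$$

Let the segment length $\kappa$ be the largest power of two with $\nu\kappa\le\lfloor W/m\rfloor$. Then $W/(4m)\le\nu\kappa\le T$. Let $\Gamma$ be a $\kappa\times\kappa$ Hadamard matrix. Since $2\kappa\le2^b$, a field can encode any pair $(i,s)\in\{1,\dots,\kappa\}\times\{\pm1\}$.

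In the $k$th epoch of a segment, draw a fair sign $\beta_k$. Let $\mathcal C_t$ be the codewords whose field for that segment satisfies $s\beta_k\Gamma_{ki}=-1$, and put

$$g_t=\chi_t-\tfrac m{16}\big(1-\kappa^{-1/2}\big).$$

On codewords this equals $\frac m{16}(s\beta_k\Gamma_{ki}+\kappa^{-1/2})$. In particular, the points of $\mathcal C_t$ are feasible.

We now build the comparator. For each segment let $y=-\kappa^{-3/2}\Gamma^\top\beta$. Then $\|y\|_2=\kappa^{-1/2}$, so $\|y\|_1\le1$. There is therefore a distribution on pairs with $\Pr(i,+1)-\Pr(i,-1)=y_i$ for all $i$. Draw each field of the comparator's label from the distribution of its segment. Then

$$\mathbb E_U[s\beta_k\Gamma_{ki}]=\beta_k(\Gamma y)_k=-\kappa^{-1/2},$$

so $\mathbb E_Ug_t(U_t)=0$ in every epoch. Moreover $W(U)\le\nu\kappa m/8\le W$, so $U\in\mathcal U(B,W)$.

Finally, (10) gives $\mathbb E\,g_t(x_t)\ge m/(16\sqrt\kappa)$ in each of the $\nu\kappa$ epochs. Therefore

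$$\mathbb E\sum_tg_t(x_t)\ge\frac m{16}\sqrt{\nu\cdot\nu\kappa}\ge\frac1{256}\sqrt{mBW/b}.\qquad□$$
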